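# Restricted Causal Inference without Redundant Edges

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Hidden common causes are a central obstacle to learning belief networks from data. Kłopotek's r(k)CIA [1] uses only independence tests of bounded order. It returns a belief network in which each hidden variable is parentless and has two non-adjacent children, at the price of redundant edges. Later work clarified what tests of bounded order reveal [3, 5, 6] and when unrestricted testing [2] can be done in polynomial time [4]. But no independence-based method can remove all redundant edges: the chain $u\to z\to s$ with a hidden cause of $u$ and $s$ has no independences at all. Nor do such methods supply the tables needed for reasoning.

Algebraic methods go further when the hidden variables have few states. They cover trees and hidden Markov models [7, 8], known junction trees of small width [9], locally tree-like graphs with decaying correlations [10], and a single global confounder [13, 14]. Identifiability results for more general hidden structure use at least three visible children per hidden variable and forbid edges between visible variables [11, 12]. The networks of [1] need have none of these properties, and their tables are in general not identifiable.

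This paper shows that **all bounded-degree networks of this kind can nevertheless be recovered from marginals on a constant number of variables**, provided that the tables are generic and the visible variables have sufficiently many states compared with the hidden ones. The graph is found as precisely as if the hidden variables had been observed. So is the joint distribution of the visible variables. For randomly perturbed tables, polynomial time and polynomially many samples suffice. No variable order is given, and nothing is assumed about treewidth, short cycles, or the size of confounded components.

## 2 Basic Definitions

We use the dag terminology of [2]. Two dags are Markov equivalent iff they have the same skeleton and unshielded colliders. The same distributions then factorize according to both [16].

Fix integers $c,d\ge2$ and $m\ge 2c^{d^2}$, and put $k=5d^2$. The letter $C$ denotes constants depending only on $c,d,m$. We write $E[f;y]$ for the expectation of $f$ times the indicator of the event $y$, and $\odot$ for the entrywise product.

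(i) A *network* is a dag $G$ on $n$ visible nodes $V$ and hidden nodes $H$, with conditional probability tables $T_v$. Each visible node has $m$ states and at most $d$ neighbours in $G$. Each hidden node $e$ has $c_e$ states, $2\le c_e\le c$, no parents, and exactly two children, which are visible and non-adjacent. We call $e$ a *link*, its children *partners*, and each of them *linked*. Two nodes share at most one link. The set of visible parents of $v$ is $pa(v)$.

(ii) *Signed tables* have real entries and row sums one. Sums of products, and interventions, are defined for them as for ordinary tables.

(iii) Random tables are *$\rho$-smooth* if their rows are independent and each row has density at most $\rho$ relative to the uniform law on its simplex.

(iv) A *test* on $Y\subseteq V$ is an event fixing the values of at most $2d^2$ variables of $Y$. For $v\notin Y$ and $S\subseteq Y$, let $U_v(x_S;Y)\subseteq\mathbb R^m$ be the span of the vectors $(P(x_v,x_S,y))_{x_v}$ over all tests $y$ on $Y$. When an order is fixed and $Y$ consists of the nodes before $v$, we write $U_v(x_S)$.

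(v) Fix a topological order of $V$. A link of $s$ is *early* if its other child precedes $s$, and *late* otherwise. Let $\eta$ be the joint value of the early links and $c_\eta$ the number of such values. For a value $x$ of $pa(s)$, let $\bar T_s(x)$ be the $m\times c_\eta$ matrix obtained by averaging $T_s$ over the late links.

The variables *prior to* $s$ are the visible nodes before $s$ and all their links. Given these, $x_s$ has law $\bar T_s$. So for any $\varphi(x_s,x)$, the function $f(x,\cdot)=\bar T_s(x)^{\mathsf T}\varphi(\cdot,x)$ satisfies
$$E[\varphi g]=E[fg]\quad\text{for every function } g \text{ of the variables prior to } s. \tag{1}$$
We call $\varphi$ a *proxy* of $f$. By Claim 2 below, every $f(x,\eta)$ generically has exactly one proxy with $\varphi(\cdot,x)\in U_s(x)$ for all $x$. The algorithm stores $f$ as this proxy, and can thus compute with functions of hidden variables.

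(vi) For $u$ before $s$, let $F_u$ be the space of functions of those visible parents of $s$ that are not after $u$, and of the links joining $s$ to nodes not after $u$. Define $F_u^-$ likewise, using only nodes before $u$. Put
$$Q_f(x_S,y)=\big(E[f;x_u,x_S,y]\big)_{x_u}\in\mathbb R^m .$$

## 3 The Algorithm

**The Restricted-to-k-Variables Network Recovery Algorithm (r(k)NRA):**

Input: All marginals on at most $k$ visible variables, with entrywise error at most $\tau$.

Output: A network with signed tables.

Spaces are stored by orthonormal bases. Singular values not exceeding $\sqrt\tau$ are treated as zero.

**A)** For each pair $a,b$, look for a set $S\subseteq V\setminus\{a,b\}$, $|S|\le d$, such that every matrix $(P(x_a,x_b,x_S))_{x_a,x_b}$ has rank at most $c^d$. Join $a$ and $b$ iff there is none. Mark an unshielded triple $a-z-b$ as a collider iff $z$ is outside the set found.

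**B)** Put $W=V$ and repeat the following until $W$ is empty. Let $N(v)$ be the set of neighbours of $v$ in $W$. Call $v$ a *candidate* if, within $W$, every unshielded triple with middle $v$ is a collider and none with end $v$ is. For values $x$ of $N(v)$ put $U(x)=U_v(x;W\setminus\{v\})$. Remove from $W$ the first candidate for which
$$\dim\operatorname{span}\big(U(x)\odot U(x')\big)=\dim U(x)\cdot\dim U(x')\quad\text{for all }x\ne x'. \tag{2}$$

**C)** Put the nodes back in reverse order, keeping a list of linked nodes and their visible parents. To *orient* a set means to find, by [17], a dag on it with the skeleton and colliders of step A in which listed nodes have their listed parents. Let $v$ have been removed from $W$, and put $W'=W\setminus\{v\}$.

- **(C1)** If $\dim U(x)=1$, leave the list unchanged.
- **(C2)** Otherwise orient $W'$ and fix a topological order. If some $w$ has $pa(w)\cup\{w\}=N(v)$, insert $v$ in the order just before $w$. If now all $U_v(x_{pa(w)})$ have dimension one, and no $U_t(x_{pa(t)})$ with $t$ after $w$ has grown, add $v$ to the listed parents of $w$.
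- **(C3)** If neither rule succeeds, list $v$ with parents $N(v)$. For each unlisted $u\in W'\setminus N(v)$, seek the smallest set $S$ of neighbours of $u$ in $W'$ for which
$$E[\psi;x_S]=0\ \text{ for all }x_S,\qquad E[\varphi;y]=E[\psi;y]\ \text{ for all tests } y \text{ on }W' \tag{3}$$
has a nonzero solution. The unknowns are $\psi(x_u,x_S)$ and $\varphi(x_v,x)$, with $\varphi(\cdot,x)\in U(x)$. If such an $S$ exists, list $u$ with parents $S$.

Finally orient $V$ and fix a topological order.

**D)** For each $s$, let $F$ initially consist of all functions of its visible parents and early links. Visit the nodes $u$ before $s$ in decreasing order. If $\{u\}\cup pa(u)\subseteq pa(s)$, let $S$ be the set of visible parents of $s$ before $u$. Otherwise let $S=pa(u)$. Find the subspace of those $f\in F$ for which
$$Q_f(x_S,y)\in U_u(x_S)\quad\text{for all } x_S \text{ and all tests } y \text{ before } u. \tag{4}$$
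If it is proper, replace $F$ by it. If this happens at $u\notin pa(s)$, create a link between $u$ and $s$. Its number of states is the ratio of the two dimensions.

**E)** For each link $e$, with children $u$ before $s$, put $R=pa(u)\cap pa(s)$. Step D has produced $F_u$ and $F_u^-$. Find all linear maps $\iota:F_u^-\to F_u$ for which there are linear maps $M(x):U_u(x)\to\mathbb R^m$ with
$$Q_{\iota f}(x,y)=M(x)\,Q_f(x,y) \tag{5}$$
for all $f\in F_u^-$, all values $x$ of $pa(u)$, and all tests $y$ before $u$. Each such $\iota$ will turn out to be multiplication by the function $g=\iota1$.

Among these functions choose $g^e_1=1,g^e_2,\dots,g^e_{c_e}$ as follows. For each $x_R$, the functions $1[x_R]g^e_i$ with $i\ge2$ are to have orthonormal proxies and to span those $g$ that vanish off $x_R$ and have mean zero. By composing the maps $\iota$, obtain all products $g_i=\prod_e g^e_{i_e}$ over the early links of $s$.

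**F)** For each $v$, let $i$ be a multi-index over its early links and $j$ one over its late links. For each $x_v$ and each value $x$ of $pa(v)$, solve for $t_v$, by least squares over the tests $y$ before $v$,
$$E\Big[\prod_{e\text{ late}}g^e_{j_e};\,x_v,x,y\Big]=\sum_i t_v(x_v,x,i,j)\,E[g_i;x,y]. \tag{6}$$
On the left, replace each factor by its proxy at the later child of its link.

Give every link the uniform distribution, and fix an orthonormal basis $\chi^e_1=1,\chi^e_2,\dots$ for that distribution. With $l=(i,j)$, output the tables
$$\tilde T_v(x_v\mid x,h)=\sum_l t_v(x_v,x,l)\prod_e\chi^e_{l_e}(h_e).$$

**End of r(k)NRA**

## 4 Differences to r(k)CIA and Related Algorithms

Like r(k)CIA, the algorithm inspects boundedly many variables at a time and completes an orientation by removing nodes one by one. Independence tests, however, are replaced by rank tests and linear systems.

Step A is the PC procedure [2] with a rank threshold. Mazaheri, Gordon, Rabani and Schulman [14] use this device against a single global confounder. It yields neither the links nor the orientations that the links determine. Steps B and C find those orientations before the links are known.

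Proxies are a form of the bridge functions of Miao, Geng and Tchetgen Tchetgen [18]. Equation (5) adapts an idea that Molnár et al. [19] use for tensor networks: an operation on a hidden index can be carried out from either of its ends. That idea does not apply directly here, because $u$ may also influence $s$ along directed paths of any length. Step D removes this influence without estimating the tables along those paths, which is why errors do not accumulate with the depth of the network.

Signed tables play the same role as the observable representations of [8, 9]. For linear models with non-Gaussian errors, graphs of the present kind are recovered by Wang and Drton [15].

## 5 Properties of the Algorithm

**Theorem.** *Let $G$ be the dag of any network as in Section 2.*

1. *For almost all tables, r(k)NRA with $\tau=0$ finds exactly the links of $G$ and their numbers of states. Its output is Markov equivalent to $G$ as a dag on $V\cup H$. The signed tables give exactly the distribution of $V$. They also give its distribution after any intervention on visible nodes whose parents agree in the two dags, and all linked nodes are of this kind.*
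2. *Let the tables be $\rho$-smooth and $0<\varepsilon,\delta<1/2$. With $(n\rho/\varepsilon\delta)^C$ independent samples and as much time, the algorithm returns the same dag, and all these distributions within $\ell_1$-error $\varepsilon$, with probability at least $1-\delta$.*

We first treat exact input and then sampling error. All genericity conditions come from one principle.

**Claim 1.** *Let $L$ be a set of at most $C$ nodes. Let $Z$ be a matrix of bounded size whose entries are fixed polynomials in probabilities and conditional probabilities of events on $L$. Suppose that $Z$ has rank at least $r$ under some positive distribution on $L$ that factorizes according to the induced subgraph. Then it has rank at least $r$ for almost all tables. For $\rho$-smooth tables, its $r$-th singular value is below $\gamma$ with probability at most $C\rho^C\gamma^{1/C}$.*

*Proof.* Take an $r\times r$ minor that is nonzero under the given distribution, and clear its denominators, which are at most one. Fix the tables outside $L$. The result is a polynomial $p$ of bounded degree in the tables of $L$.

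If these tables ignore all parents outside $L$, they can produce the given distribution whatever the other tables are. Hence $\sup|p|$ has a positive lower bound independent of the other tables. Only finitely many pairs $(L,Z)$ occur below, up to renaming, so this bound is $1/C$.

By [20], a polynomial of degree $q$ on a convex body in $\mathbb R^N$ satisfies $|p|\le t\sup|p|$ on at most a fraction $4Nt^{1/q}$ of the body. Apply this to the product of the simplices of the rows. Since the entries of $Z$ are bounded, the $r$-th singular value is at least $|p|/C$. ∎

We call such a distribution a *trial*. Suppose a homogeneous linear system always has a certain space of solutions, and at a trial a bounded subsystem has a solution space of just that dimension. Then Claim 1 shows that generically there are no other solutions.

We describe trials by tables, with these conventions:

- Nodes not mentioned are uniform and ignore their parents.
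- Zero entries are allowed, since our matrices are polynomial in the trial's tables and a small perturbation does not lower rank.
- A Markov equivalent dag may be used, since its induced subgraphs are equivalent too.
- A node *copies* some links if its states are divided into classes indexed by their joint values and it is uniform on the correct class. There are enough states to encode $d^2$ link values and one further bit.
- A node *tilts by* links $\eta$ *along* $A$ if its table is $(1+a_\eta(\cdot))/m$, where $\sum_\eta a_\eta=0$ and the $a_\eta$ span a $(c_\eta-1)$-dimensional space $A$ of zero-sum vectors. The columns of this table are a basis of $\mathbb R1\oplus A$. We write $A_0,A_1$ for two such spaces with $A_0\cap A_1=0$.

Let $G[W]$ be the subgraph on $W\subseteq V$ and the links with both children in $W$. Call $W$ *regular* if the joint law of these variables factorizes according to $G[W]$. The set $V$ is regular. Claims 2–8 are asserted for almost all tables.

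**Claim 2.** *Let $W$ be regular. In $G[W]$, or in an equivalent network, $\bar T_s(x)$ has full column rank and the matrix $(P(\eta,x,y))_{\eta,y}$, with $y$ ranging over the tests before $s$, has full row rank. Hence $U_s(x)$ is the column space of $\bar T_s(x)$.*

*Proof.* Both ranks are attained in the trial where $s$ and its earlier partners copy the early links of $s$. The columns of the product of the two matrices are the vectors spanning $U_s(x)$. ∎

**Claim 3.** *Step A finds the skeleton and unshielded colliders of the visible part of $G$.*

*Proof.* Let $a,b$ be non-adjacent, with $b$ not a descendant of $a$. They are independent given $pa(a)$ and the links of $a$, so $S=pa(a)$ gives rank at most $c^d$.

In three situations a trial gives rank $m>c^d$. If $a,b$ are adjacent, let them be equal. If $a-z-b$ is a non-collider and $z\notin S$, let all three be equal. If it is a collider and $z\in S$, let $x_z=1$ exactly when $x_a=x_b$. So no true edge is lost, and any set found classifies each triple correctly. ∎

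**Claim 4.** *If $W$ is regular and nonempty, step B removes a node $v$, and $W\setminus\{v\}$ is regular. In $G[W]$ one of the following holds:*

- *(a) neither $v$ nor any child of $v$ is linked;*
- *(b) $v$ is a linked sink;*
- *(c) $v$ is unlinked and has exactly one linked child $w$, and $pa(w)\cup\{w\}=N(v)\cup\{v\}$.*

*Moreover, $\dim U(x)=1$ exactly in case (a).*

*Proof.* Work in $G[W]$. Every sink is a candidate. Let $v=w_0$ be a candidate with children $w_1,\dots,w_l$ in topological order. By the definition of a candidate, every child is adjacent to all other neighbours of $v$, and all its other visible parents are neighbours of $v$. Thus
$$pa(w_i)=pa(v)\cup\{w_0,\dots,w_{i-1}\}.$$
In particular, no partner of any $w_i$ lies in $N(v)\cup\{v\}$.

Let $\eta$ collect the links of all the $w_i$. There are at most $(l+1)(d-l)\le d^2$ of them. Let $\Phi(x)$ be the matrix with rows $x_v$, columns $\eta$ and entries $\prod_iT_{w_i}$. No other table involves $x_v$, so $U(x)$ lies in its column space.

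Consider the following trial. The partners copy $\eta$. The node $v$ copies its own links and carries uniform guesses of the others. Each child takes its value in $x$ exactly when the guesses about its links are right. Tests on the partners then give $c_\eta$ nonzero vectors with disjoint supports. So generically the columns of $\Phi(x)$ are a basis of $U(x)$.

Suppose some $w_i$ with $i<l$ is linked. Choose $x,x'$ differing only at $w_l$. The columns of $\Phi(x)$ and $\Phi(x')$ have the forms $a_p\odot b_q$ and $a_p\odot b'_q$, where $p$ indexes the links of $w_0,\dots,w_{l-1}$ and $q$ those of $w_l$. Since
$$(a_1\odot b_1)\odot(a_2\odot b'_1)=(a_2\odot b_1)\odot(a_1\odot b'_1),$$
condition (2) fails.

Suppose instead that no $w_i$ with $i<l$ is linked, as is the case for a sink. Given $x\neq x'$, divide the states of $v$ into classes indexed by pairs $(\eta,\eta')$. Choose $T_{w_l}$ so that column $\eta$ of $\Phi(x)$ is supported exactly on the classes $(\eta,\cdot)$, and column $\eta'$ of $\Phi(x')$ exactly on the classes $(\cdot,\eta')$. This is possible because the two matrices use different entries of $T_{w_l}$. The products have disjoint nonempty supports, so (2) holds generically. This gives the three cases and the statement about dimension.

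It remains to check regularity. If $l=0$, sum out $v$ and average its links into the tables of its partners. If $l\ge1$, reverse the edges from $v$ to $w_1,\dots,w_{l-1}$ in turn. Each time, the two ends have the same other parents, so equivalence is preserved. Summing over $x_v$ then merges the tables of $v$ and $w_l$ into a table for $w_l$. ∎

**Claim 5.** *After $v$ is put back in step C, the list consists of the linked nodes of $G[W]$ and their visible parents.*

*Proof.* Assume this for $W'$. Add the true links to any orientation of $W'$. The result is equivalent to $G[W']$, because the parent sets of linked nodes determine all colliders involving links.

In case (a) of Claim 4 the list should not change, and C1 applies.

In case (c), the node $w$ of C2 is the linked child, since no two nodes of a dag have the same set $pa(w)\cup\{w\}$. Insert $v$ with parents $N(v)\setminus\{w\}$ and sole child $w$. This dag has the same skeleton and unshielded colliders as the dag obtained by the reversals above, so the distribution factorizes according to it. Here $v$ is unlinked, and every $t$ after $w$ keeps its parents and early links. By Claim 2, C2 succeeds, and it makes the required change.

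In case (b), let $t$ be a partner of $v$. Since $t\notin N(v)$, it differs from any $w$ considered in C2. If $t$ precedes $w$, the trial in which $t$ and $v$ copy their link gives $\dim U_v(x_{pa(w)})\ge2$. If $t$ follows $w$, let $t$ copy its early links and its link to $v$, and let the corresponding partners copy them too. This trial shows that $U_t$ grows. So C2 fails and C3 is reached.

Regard $\varphi$ in (3) as the proxy of a function $f$ of $x_{N(v)}$ and the links of $v$. Let $u$ be unlinked in $G[W']$. If $u$ is a partner of $v$ through $e$, then for $S=pa(u)$ a nonzero solution is
$$f=\frac{1[e=1]}{P(e=1)}-1,\qquad \psi=\frac{T_u(x_u\mid x_S,e=1)}{P(x_u\mid x_S)}-1 .$$

We finish by showing that there is no nonzero solution if $u$ is not a partner of $v$, or if it is a partner and has a parent $q\notin S$. In the trial, every partner of $v$ tilts by its link to $v$. In the second situation, $u$ tilts along $A_0$ if $x_q=1$ and along $A_1$ otherwise.

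The visible nodes other than $v$ are now jointly uniform. By (3), $\psi$ equals the conditional expectation of $f$ given $N(v)$, the partners, $u$ and its neighbours. As a function of $x_u$, this expectation is constant in the first situation. In the second it lies in $\mathbb R1\oplus A_0$ or $\mathbb R1\oplus A_1$, according to $x_q$. But $\psi(\cdot,x_S)$ has sum zero and does not depend on $x_q$. Hence $\psi=0$. The columns of each tilted table are independent, so, treating the partners one at a time and $u$ first, we get $f=0$. ∎

The orientation of $V$, together with the true links, is therefore equivalent to $G$. From now on $G$ denotes this dag.

**Claim 6.** *Condition (4) selects $F_u^-$ from $F_u$. Consequently step D finds all links and their numbers of states.*

*Proof.* Let $S'$ be the set of visible parents of $s$ before $u$. Let $\zeta$ denote the links joining $s$ to nodes before $u$, and $\eta$ the early links of $u$. Any $f\in F_u^-$ is a function of $(x_{S'},\zeta)$, and these variables are prior to $u$. For values $x$ of $pa(u)$ we therefore have
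$$Q_f(x,y)=\bar T_u(x)\,J_f(x,y),\qquad J_f(x,y)=\big(E[f;\eta,x,y]\big)_\eta . \tag{7}$$
So $F_u^-$ satisfies (4) in Cases 1–3 below, where $S=pa(u)$. To apply Claim 1, we treat the coefficients expressing membership in a column space as extra unknowns.

*Case 1: $u$ is neither a parent nor a partner of $s$.* Then $F_u=F_u^-$.

*Case 2: $u$ is a partner through a link with value $h$.* In the trial, $u$ copies $(\eta,h)$ and the partners of $s$ before $u$ copy $\zeta$. Take a test fixing these partners and $S'$. The sum of $Q_f$ over the class $(\eta,h)$ is proportional to $f(x_{S'},\zeta,h)$. For a vector in the column space of $\bar T_u(x)$, this sum does not depend on $h$. Thus $f\in F_u^-$.

*Case 3: $u\in pa(s)$, and some $q\in pa(u)$ is not in $pa(s)$.* In the trial, the partners of $s$ before $u$ copy $\zeta$, and $q$ carries an independent fair bit. The node $u$ tilts by $\eta$ along $A_0$ or $A_1$, according to that bit. For tests as in Case 2, $Q_f$ is proportional to $f(x_{S'},\zeta,\cdot)$. Both values of the bit are compatible with each $(x_{S'},\zeta)$. So this vector lies in $(\mathbb R1\oplus A_0)\cap(\mathbb R1\oplus A_1)=\mathbb R1$, and $f\in F_u^-$.

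*Case 4: $\{u\}\cup pa(u)\subseteq pa(s)$.* Here $S=S'$. The conditions for different $x_S$ involve disjoint parts of $f$, so fix $x_S$. Let $K$ consist of $u$ and those $z\in S$ with $pa(z)\subseteq S$. Let $\lambda$ denote the links joining $K$ to nodes before $u$ outside $K$.

Multiply the tables of $K$ at $x_S$, and average over all their links except $\lambda$. This gives a matrix $\Psi$ with rows $x_u$ and columns $\lambda$. Its columns lie in the column space of $\bar T_u(x_{pa(u)})$. No node of $K$ is a partner of $s$, so every vector $(P(x_u,x_S,\zeta,y))_{x_u}$ lies in the column space of $\Psi$. Hence that space contains $U_u(x_S)$ and all $Q_f(x_S,y)$ with $f\in F_u^-$.

For the trial, give $K$ and its links generic positive tables. Then $\Psi$ has its largest possible rank, and any $c_\eta$ rows of $\bar T_u(x_{pa(u)})$ are independent. The partners of $s$ before $u$, which are outside $S$, copy $\zeta$. For each link in $\lambda$, let $z$ be its child outside $K$.

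- If $z\notin S$, it copies the link.
- If $z\in S$, it has a parent $q\notin S$. Let $q$ carry a uniform guess of the link, and let $z$ take its value in $x_S$ exactly when all guesses about its links are right.

A test on the at most $d+d^2$ copying and guessing nodes now makes $Q_f$ a positive multiple of $f(x_S,\zeta,\cdot)\odot\Psi_\lambda$. Every pair $(\zeta,\lambda)$ occurs. Taking $f=1$ shows that generically $U_u(x_S)$ is the whole column space of $\Psi$. So $F_u^-$ satisfies (4).

Conversely, let $f$ be a solution at the trial, and put $g=f(x_S,\zeta,\cdot)$. Multiplication by $g$ preserves the column space of $\Psi$. So does multiplication by the indicator of any level set of $g$, since that indicator is a polynomial in $g$. If $g$ were not constant, some level set would have at most $m/2$ elements. Restricting a positive column of $\Psi$ to it would give a nonzero vector in the column space of $\bar T_u(x_{pa(u)})$ with at least $m/2\ge c_\eta$ zeros. This contradicts the independence of the rows. Hence $f\in F_u^-$.

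Finally, $\dim F_u/\dim F_u^-$ equals $c_e$ in Case 2 and $1$ in Case 1. ∎

**Claim 7.** *The maps $\iota$ solving (5) are exactly the multiplications by functions $g(h,x_R)$, where $h$ is the value of $e$.*

*Proof.* Keep the notation of Claim 6 and put $X(x)=M(x)\bar T_u(x)$. By (7), equation (5) reads $Q_{\iota f}(x,y)=X(x)J_f(x,y)$. Multiplication by $g$ is a solution: take for $X(x)$ the average of $gT_u$ over the late links of $u$.

In the trial, $u$ copies $(\eta,h)$. Each link in $\zeta$ or $\eta$ is reported by its earlier child, which shows its value with probability $1/2$ and a blank otherwise, independently for different links. A node makes at most two reports, so $(c+1)^2\le m$ classes suffice.

Let $y$ fix $S'$, $pa(u)$ and the reporting nodes. Every such $y$ has positive probability. Given $y$, the variables $\zeta$ and $\eta$ are independent, with laws $\alpha$ and $\beta$. Sum the equation over each class $(\eta,h)$ of states of $u$. For each $h$ this gives a square matrix $X_h(x)$ with
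$$\langle(\iota f)(x_{S'},\cdot,h),\alpha\rangle\,\beta=\langle f(x_{S'},\cdot),\alpha\rangle\,X_h(x)\beta .$$
Taking $f=1$ first, we find a scalar $\mu=\mu(h,y)$ such that
$$X_h(x)\beta=\mu\beta,\qquad \langle(\iota f)(x_{S'},\cdot,h),\alpha\rangle=\mu\,\langle f(x_{S'},\cdot),\alpha\rangle\quad\text{for all }f .$$

Partners of $u$ are not parents of $u$. So with $x$ fixed, $\beta$ can be any unit vector or the uniform vector. A matrix having all these as eigenvectors is scalar. Thus $\mu$ depends only on $h$ and $x$.

Partners of $s$ are not in $S'$. The same argument, applied to $\alpha$, shows that $\mu$ depends only on $h$ and $x_{S'}$, and that $\iota$ is multiplication by $\mu$. Since $y$ ranges over a product set, $\mu$ depends only on $h$ and $x_R$.

Both generically and at the trial, $\iota$ determines $X$, because the vectors $J_1(x,y)$ span $\mathbb R^{c_\eta}$. So the solution space at the trial has the required dimension. ∎

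**Claim 8.** *The output tables give the distributions stated in part 1 of the Theorem.*

*Proof.* The link $e$ is independent of $x_R$, since $R$ precedes both its children. So for each $x_R$ the functions $g^e_i(\cdot,x_R)$ form a basis, with $g^e_1=1$ and the others of mean zero.

The substitution of proxies on the left of (6) is justified by (1), applied to the later partners of $v$ from last to first. At each stage, all remaining factors depend only on variables prior to the partner being treated.

By Claim 2, equation (6) has a unique solution. It is obtained from $T_v$ by expanding in the basis $g^e_i$ along each early link, and taking the expectation against $g^e_j$ along each late link. For any real functions $a,b$ of one link, with $b=\sum_ib_ig^e_i$,
$$E[ab]=\sum_iE[ag^e_i]\,b_i. \tag{8}$$
Apply (8) to every link, with $x_V$ fixed. Then $P(x_V)$ is the sum of $\prod_vt_v$ over one index per link. By orthonormality of the $\chi^e_i$, this is the average of $\prod_v\tilde T_v$ over uniform links.

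The transformation $T_v\mapsto\tilde T_v$ leaves unchanged any function that ignores the links. It therefore preserves row sums, and commutes with replacing a table by a point mass. So it preserves interventional distributions. These agree for the output dag and the original dag when the intervened nodes have the same parents in both, since the same conditional probabilities are removed from the same joint law. Linked nodes have this property by Claim 5. ∎

This proves part 1. A test has at most $2d^2$ variables and is combined with at most $(d+1)^2$ others, so $k=5d^2$ suffices.

**Proof of part 2.** In a correct run the discrete choices that affect later steps depend only on $G$. They involve at most $n^C$ applications of Claim 1. We include among these the probabilities of single configurations of bounded sets of nodes. Choose $\gamma=(\delta/n\rho)^C$. With probability at least $1-\delta/2$, all the singular values concerned are at least $\gamma$. Assume this, and call a quantity *moderate* if it is at most $(n/\gamma)^C$.

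All data matrices have moderate norm, as there are at most $n^C$ tests. The matrices $\bar T_s(x)$ and $\Phi(x)$ have moderate left inverses. So the changes between the coordinates used in our proofs and the algorithm's orthonormal coordinates are moderate in both directions. Adding tests cannot lower a singular value. Therefore every singular value that a decision requires to be nonzero has a moderate reciprocal, while those required to vanish are exactly zero.

Where a column space or solution space is used further, we determined its dimension exactly, so this bound covers all nonzero singular values. For (4), the bound for the system with extra unknowns gives
$$\operatorname{dist}(f,F_u^-)\le\text{moderate}\times\max_{x_S,y}\operatorname{dist}\big(Q_f(x_S,y),U_u(x_S)\big),$$
which is the required bound after those unknowns are eliminated by orthogonal projection.

The choice of bases in step E is equally well conditioned. The correspondence between $(\iota,M)$ and $g$ is moderate in both directions. Restriction to $x_R$ is an orthogonal projection on proxies. The mean takes the value $P(x_R)\ge\gamma$ on the function $1[x_R]$.

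We use the standard perturbation bounds [21]. Suppose the nonzero singular values of a matrix are at least $\sigma$, with $\sigma\le1$, and the matrix is perturbed by $\omega\le\sigma/4$ in norm. Then each singular value moves by at most $\omega$. After truncation to the original rank, the pseudo-inverse and the projections onto kernel and image move by $O(\omega/\sigma^2)$.

Steps A–C pass on only discrete information. Each table in step F is computed by a chain of $O(d)$ such operations and products, because step D changes $F$ at most $d$ times. Take $\tau\le(\gamma/n)^{C}$ with $C$ large. By induction along these chains, every error is a moderate multiple of $\tau$. The threshold $\sqrt\tau$ thus lies above the errors and below the required singular values. So the dag is correct. The output is within a moderate multiple of $\tau$ of the output of an exact run, for a suitable choice of orthonormal bases in that run.

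Apply the inverse of that run's transformation $T_v\mapsto\tilde T_v$ to the computed tables. This inverse is moderate, so we get tables within $\omega$ of the true ones in each entry, where $\omega$ is a moderate multiple of $\tau$. Since (8) holds for arbitrary real functions, these tables generate the same function of $x_V$ as the output does.

Expand their product around the true tables, take absolute values, and sum in reverse topological order. Each true table contributes $1$, and each error table at most $m\omega$. The $\ell_1$-error is therefore at most
$$(1+m\omega)^n-1,$$
and the same bound holds after an intervention. It is at most $\varepsilon$ for $\tau=\varepsilon(\gamma/n)^C$.

By Hoeffding's inequality, $C\tau^{-2}\log(n/\delta)$ samples give this accuracy for all the marginals with probability at least $1-\delta/2$. The algorithm performs $n^C$ matrix computations of size $n^C$, to inverse polynomial precision. ∎

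## 6 Discussion and Concluding Remarks

Under the assumptions of the Theorem, the restriction to $k$ variables costs no redundant edges. Every hidden variable is located, and every edge at a linked node is oriented. In the three-node example of the Introduction, where independence tests leave a complete unoriented graph, the true dag is recovered exactly. The ambiguity that remains in general cannot be removed, since Markov equivalent networks generate the same distributions.

Two assumptions cannot simply be dropped. If the children of a hidden variable may be adjacent, the graph is not determined: $u\to s$ generates the same distributions with and without a hidden common parent. Genericity is needed as well. Arrange $n\ge3$ visible nodes in a ring with fair binary links. Let each node be uniform on its even or its odd states, according to the parity of its two links. Reversing this rule at one node changes no marginal on fewer than $n$ variables, yet the two joint distributions have disjoint supports.

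The result has limits. The bound on $m$ and the exponent $C$ are large, and small visible alphabets are not covered. The signed tables support exact propagation at the same cost as the true ones, but they cannot be used directly for sampling. Whether nonnegative tables can also be found in polynomial time is not settled here.
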